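\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\e}{\mathbf{E}}
\newcommand{\Sp}{\mathcal{S}^{d-1}}
\newcommand{\XX}{\mathfrak{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Finite sample valid and asymptotically optimal inference in the maximum score model}
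\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We construct confidence sets for the binary response model of \citet{man75,man85} whose coverage is guaranteed at every sample size by the conditional median restriction alone. We prove that they are asymptotically optimal, including constants, simultaneously at all distributions that satisfy mild regularity conditions. We derive an efficiency bound in which a weighted $\mathbb{L}_3$-norm replaces the vanishing semiparametric information, and we show that an explicit weighted sign test attains it in every direction. The model therefore admits asymptotically uniformly most accurate confidence sets. A smoothed bootstrap extends the optimality to general monotone losses. In particular, we obtain an interval for a single coefficient whose expected length is asymptotically that of the best valid interval designed with full knowledge of the true distribution. Our smoothness condition is H\"older continuity, of any unknown order, of the gradient of the choice probability. We show that continuity alone is not enough.
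\end{abstract}

\section{Introduction}\label{s1}
Suppose that a binary outcome is generated by
\[
Y=\ind{\beta_0^\top X+U\ge 0},\qquad \mathbf{med}(U|X)=0,
\]
where $X\in\R^d$ is observed, $U$ is not, and $\beta_0$ is an unknown unit vector. Apart from its median, the law of $U$ may vary with $X$ in any way. \citet{man75,man85} estimated $\beta_0$ by maximizing the score $\sum_{i}(2Y_i-1)\ind{\beta^\top X_i\ge0}$, and \citet{kipo} showed that this estimator has a non-Gaussian limit at the rate $n^{-1/3}$.

Turning that result into confidence sets has proved difficult. The classical bootstrap is inconsistent \citep{ah05}. Consistent alternatives include subsampling \citep{drw01}, the $m$-out-of-$n$ bootstrap \citep{lp06}, the model-based smoothed bootstrap of \citet{pss18} and the reshaped bootstrap of \citet{cjn20}. One can also smooth the score, as in \citet{ho92}. All these methods are justified asymptotically, under smoothness and nondegeneracy conditions that are not part of Manski's model.

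A second line of work asks for stronger coverage guarantees. \citet{ru25} give a test that is valid at every sample size, conditionally on the covariates, and bound its power from below. They also study the likelihood ratio test against a fully specified alternative. It is most powerful, but it is infeasible because it depends on the unknown choice probabilities. \citet{tk25} use sample splitting to obtain confidence sets with uniform asymptotic coverage, and bound the rate at which they shrink.

These results do not say how accurate inference in Manski's model can be, or which procedure is best. The usual efficiency theory gives no answer, since the semiparametric information for $\beta_0$ is zero \citep{ch86}. It is not even clear that a best procedure exists, because a test aimed at one alternative would normally lose power against others.

In this paper we show that a best procedure does exist. Write $\kappa(x)=\PP(Y=1|X=x)$, let $p$ be the density of $X$, and let $z$ be the upper $\alpha$-quantile of the standard normal distribution function $\Phi$. Our results are as follows.
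\begin{enumerate}[label=(\arabic*)]
\item A confidence set with uniform asymptotic level $1-\alpha$ must contain the false value $\beta_0+n^{-1/3}s+o(n^{-1/3})$ with asymptotic probability at least
\begin{equation}\label{eq:norm}
\Phi\big(z-\|s\|^{3/2}\big),\qquad \|s\|^3:=\frac43\int_{\beta_0^\top x=0}\big(\nabla\kappa(x)^\top\beta_0\big)^2|s^\top x|^3p(x)\,dx .
\end{equation}
Here $dx$ is Lebesgue measure on the hyperplane.
\item One explicit confidence set is valid in finite samples over the entire model and attains \eqref{eq:norm} for every $s$ and every regular distribution. In particular, it has the smallest possible asymptotic expected volume. No unbiasedness or invariance is required of its competitors.
\item For general monotone losses, one finite sample valid procedure does asymptotically as well as the best such procedure designed for the true distribution. This covers tests of arbitrary composite hypotheses on $\beta_0$, and the expected length of intervals for a coefficient.
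\item For (2) and (3) it suffices that $\nabla\kappa$ be H\"older continuous of some unknown order, whatever the dimension. No procedure attains the bound at all distributions with continuous $\nabla\kappa$.
\end{enumerate}

Statement (2) is false for a normal mean. There, one cannot learn on which side of a hypothesized value the truth lies without spending the information needed for the test. Manski's model has two scales. When $\kappa$ is smooth, a negligible fraction of the sample locates $\beta_0$ to within $o(n^{-1/3})$, which is the phenomenon behind \citet{ho92}. This accuracy cannot be certified under the median restriction, but it can be used to choose among procedures that are all valid. So, like \citet{pss18}, we simulate responses from a smooth estimate of $\kappa$. We use them to evaluate the loss of a procedure and never to calibrate its coverage.

Several ingredients have precedents. Minimizing expected volume by inverting most powerful tests is due to \citet{pr61}. \citet{ak18} carry this out at one given regression function in a convex class. \citet{clx13} introduce a function-by-function benchmark under shape restrictions and attain it up to a constant factor. \citet{dt10} choose point-optimal sign tests for median regression from a split sample, and estimating nuisance functions from a vanishing fraction of the data is a classical device in adaptive estimation \citep{bi82}. As far as we know, no feasible procedure has previously been shown to attain an exact efficiency bound in Manski's model.

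Section~\ref{s2} describes the model and the assumptions. Section~\ref{s3} gives the efficiency bound, the procedures and the main theorem, and Section~\ref{s4} compares them with existing methods. Section~\ref{s5} contains a finite sample comparison theorem, which we use in Section~\ref{s6} to prove the main theorem. The other results of Section~\ref{s3} are proved in Section~\ref{s7}. Appendix~\ref{appA} analyzes the pilot estimators, and Appendix~\ref{appB} derives our assumptions from primitive conditions.

\section{The model}\label{s2}
We write $|\cdot|$ for the Euclidean norm, $\Sp$ for the unit sphere in $\R^d$, $d\ge2$, and $y_+=y\vee0$. The integral of $f$ under a measure $F$ is $F(f)$. The level $\alpha\in(0,1)$ is fixed and $Z$ is a standard normal variable. The relation $u\lesssim v$ means that $u\le Kv$ for all large $n$, with $K$ depending only on $\PP$ and $\alpha$, and $u\asymp v$ means $u\lesssim v\lesssim u$. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-O(n^{-d})$. Confidence sets may be randomized, and the event $\{b\in C\}$ is assumed to be jointly measurable in $b$ and the data.

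We observe an i.i.d.\ sample $(X_i,Y_i)$, $1\le i\le n$, from $\PP$. Let $F$ be the law of $X$, and put $S_i=2Y_i-1$ and $g=2\kappa-1$. The median restriction implies
\begin{equation}\label{eq:sign}
g(x)\,\beta_0^\top x\ge0\qquad\text{for $F$-almost every }x,
\end{equation}
and it is essentially equivalent to \eqref{eq:sign}; see the lemma on the latent variable structure in \citet{pss18}. We assume \eqref{eq:sign} throughout.

For $\mu\in[-1,1]^n$, let $Q_\mu$ be the law of independent $\pm1$-valued variables with means $\mu_i$. Given $x_1,\dots,x_n$, we say that $\mu$ is \emph{compatible} with $b\in\Sp$ if $\mu_i\,b^\top x_i\ge0$ for all $i$.\footnote{One may also require $\mu_i=0$, or $\mu_i\ge 0$, when $b^\top x_i=0$. Our results and proofs hold under each of these conventions.} We use two notions of coverage.
\begin{itemize}
\item A confidence set $C$ is \emph{valid} if it contains $b$ with probability at least $1-\alpha$ when $(S_i)\sim Q_\mu$, for all $x_1,\dots,x_n$, all $b\in\Sp$ and all $\mu$ compatible with $b$.
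\item A sequence $(C_n)$ is \emph{honest} if $\liminf_n\inf_{b,\varsigma}\p_{b,\varsigma}(b\in C_n)\ge1-\alpha$. Under $\p_{b,\varsigma}$ the sample is i.i.d.\ with $X\sim F$ and $\kappa(x)=\Phi(b^\top x/\varsigma(x))$. The infimum is over $b\in\Sp$ and strictly positive $\varsigma\in C^\infty(\R^d)$.
\end{itemize}
Validity is the conditional finite sample guarantee. Honesty is much weaker: it is asymptotic and unconditional, and it concerns only smooth heteroscedastic probit models with the true design. An interval $I$ for $v^\top\beta_0$ is valid, or honest, if $\{b:v^\top b\in I\}$ is. A test of $\beta_0\in A$ is valid if it rejects with probability at most $\alpha$ whenever $\mu$ is compatible with some $b\in A$.

Let $W(b,b')=\{x:(b^\top x)(b'^\top x)<0\}$ be the wedge on which $b$ and $b'$ predict opposite responses. Define
\[
D(b)=F\big(|g|\ind{W(b,\beta_0)}\big),\qquad J(b)=F\big(g^2\ind{W(b,\beta_0)}\big).
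\]
Write $t(x)=\beta_0^\top x$ and $\HH=\{x:t(x)=0\}$. We call $\PP$ \emph{regular} if the following conditions hold for some $c,K>0$. They are needed only for optimality, never for validity.
\begin{enumerate}[label=\bfseries(C\arabic*)]
\item\label{c1} The support $\XX$ of $X$ is contained in a ball $\{|x|\le R\}$. For all $h>0$ and all $b$ in a neighborhood of $\beta_0$, $\PP(|b^\top X|\le h)\le Kh$.
\item\label{c2} If $x\in\XX$, $0<\rho\le1$, $h>0$ and $h\vee|t(x)|\le c\rho$, then
\[
\PP\big(|X-x|\le\rho,\ h\le|t(X)|\le2h\big)\ge c\rho^dh .
\]
\item\label{c3} There are $\delta\in(0,1]$ and a $\delta$-H\"older function $a:\XX\to[0,\infty)$ such that $|g-at|\le K|t|^{1+\delta}$ on $\XX$.
\item\label{c4} $D(b)\ge c|b-\beta_0|^2$ for all $b\in\Sp$.
\end{enumerate}
Condition \ref{c4} is the usual curvature of the population score. The vector $X$ need not have a density, so an intercept and discrete regressors are allowed. To evaluate limiting constants we sometimes add one more condition, in which $\Pi$ is the orthogonal projection onto $\HH$.
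\begin{enumerate}[label=\bfseries(C\arabic*),start=5]
\item\label{c5} For some norm $\|\cdot\|$ on $\HH$, $J(b)/\|\Pi b\|^3\to1$ as $b\to\beta_0$.
\end{enumerate}

The next lemma is proved in Appendix~\ref{appB}.
\begin{lemma}\label{l:prim}
Let $\XX$ be compact and convex, and let $X$ have a density $p$ that is bounded above and away from zero on $\XX$. Suppose that $\nabla\kappa$ is H\"older continuous on $\XX$, and that $\nabla\kappa(x_*)^\top\beta_0>0$ for some $x_*\in\HH$ in the interior of $\XX$. Then $\PP$ is regular. If $p$ is also continuous on $\XX$, then \ref{c5} holds with the norm in \eqref{eq:norm}.
\end{lemma}

For regular $\PP$ and $\tau=|b-\beta_0|$ we have
\begin{equation}\label{eq:orders}
F(W(b,\beta_0))\lesssim\tau,\qquad D(b)\asymp\tau^2,\qquad J(b)\asymp\tau^3 .
\end{equation}
The upper bounds hold because $|g|\lesssim|t|$ on $\XX$ and $|t|\le R\tau$ on $W(b,\beta_0)\cap\XX$. The lower bounds follow from \ref{c4} and the inequality $D(b)^2\le J(b)F(W(b,\beta_0))$.

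\section{Confidence sets and optimality}\label{s3}
\subsection{An efficiency bound}
The hardest null distribution for a false value $b$ is obtained from $\PP$ by setting $\kappa=1/2$ on $W(b,\beta_0)$. This leads to the following bound.

\begin{thm}\label{t:bound}
If $\PP$ is regular and $(C_n)$ is honest, then
\[
\liminf_{n\to\infty}\ \inf_{b\in\Sp}\Big\{\p(b\in C_n)-\Phi\big(z-\sqrt{nJ(b)}\big)\Big\}\ge0 .
\]
\end{thm}

\subsection{The procedures}\label{s:proc}
Put $\lambda=\exp(\sqrt{\log n})$. It grows faster than every power of $\log n$ and more slowly than every positive power of $n$. Let
\[
m=\Big\lfloor\frac{n}{4\lambda}\Big\rfloor,\quad \rho=n^{-1/(8d)},\quad h_1=n^{-1/6},\quad h_2=\lambda^2n^{-1/3},\quad r=n^{-1/3}\log n .
\]
The first $3m$ observations form the \emph{pilot} sample, which we divide into three blocks of size $m$. Our first confidence set is built in four steps.
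\begin{enumerate}[label=(\roman*)]
\item Compute a maximum score estimator $\bar\beta$ from the first block.
\item Let $\hat a(x)$ be the positive part of the average of $S_i/\bar\beta^\top X_i$ over those $i$ in the second block with $h_1\le|\bar\beta^\top X_i|\le5h_1$ and $|X_i-x|\le\rho$. An empty average is zero.
\item Let $\hat u$ be the shortest minimizer, over $u\perp\bar\beta$, of
\[
\sum_i\big\{S_i-\hat a(X_i)(\bar\beta+u)^\top X_i\big\}^2\,\ind{|\bar\beta^\top X_i|\le h_2},
\]
where the sum runs over the third block. Put $\tilde\beta=(\bar\beta+\hat u)/|\bar\beta+\hat u|$ and $B=\{b\in\Sp:|b-\tilde\beta|\le r\}$. Let $\hat g(x)$ be $\hat a(x)\tilde\beta^\top x$, truncated to $[-1,1]$.
\item Let $w_b=|\hat g|\ind{W(b,\tilde\beta)}$ for $b\in B$, and $w_b=\ind{W(b,\tilde\beta)}$ for $b\notin B$. Put
\[
T(b)=\sum_{i>3m}w_b(X_i)V_i,\qquad V_i=S_i\sgn(\tilde\beta^\top X_i).
\]
Let $T^\circ(b)$ be the same sum with independent fair signs in place of the $V_i$, and let $\p^\circ$ denote probability over these signs. With $\zeta$ an independent uniform variable on $(0,1)$, set
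\[
\pi(b)=\p^\circ\big(T^\circ(b)>T(b)\big)+\zeta\,\p^\circ\big(T^\circ(b)=T(b)\big),\qquad \hat C_n=\{b:\pi(b)>\alpha\}.
\]
\end{enumerate}

The set $\hat C_n$ is designed to exclude individual false values, and its projections need not be optimal for a subvector. To cover such questions, let $\CC$ be any finite family of Borel subsets of $\Sp$ with $\Sp\in\CC$. Let $\ell$ be a \emph{monotone loss}: a map from subsets of $\Sp$ to $[0,1]$ such that $\ell(C)\le\ell(C')$ whenever $C\subset C'$. Both $\CC$ and $\ell$ may depend on $n$, and the size of $\CC$ is unrestricted. Let
\[
\KK=\{i>3m:|\tilde\beta^\top X_i|\le r|X_i|\}.
\]
A \emph{local rule} is a randomized map $\Psi:\{-1,1\}^{\KK}\to\CC$ such that $b\in\Psi$ with probability at least $1-\alpha$ under $Q_\mu$, for every $b\in B$ and every $\mu\in[-1,1]^\KK$ compatible with $b$. The second procedure adds two steps.
\begin{enumerate}[label=(\roman*),start=5]
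\item Let $S^*=(S_i^*)_{i\in\KK}$ be a smoothed bootstrap sample, that is, independent signs with means $\hat g(X_i)$. Choose a local rule $\hat\Psi$ that minimizes the bootstrap expectation of $\ell(\Psi(S^*))$.
\item If $\hat C_n\subset B$, report $\tilde C_n=\hat\Psi\big((S_i)_{i\in\KK}\big)\cap B$. Otherwise report $\tilde C_n=\Sp$.
\end{enumerate}

Step (v) is a finite linear program. Coverage is affine in each $\mu_i$, so only $\mu_i\in\{-1,0,1\}$ need be checked. The vector $b$ enters only through the signs of the $b^\top X_i$ and the list of members of $\CC$ that contain it. The program is feasible because $\Sp\in\CC$.\footnote{We take the first optimal vertex in a fixed ordering, which is universally measurable. We assume that $\ell(C\cap B)$ is measurable in $\tilde\beta$ for each $C\in\CC$, as it is in the applications below.}

\subsection{Optimality of the procedures}
Let $\epsilon_n=\lambda^{-1/5}$. This tends to zero faster than every negative power of $\log n$.

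\begin{thm}[\textbf{Main Theorem}]\label{t:main}\mbox{}
\begin{enumerate}[label=(\alph*)]
\item The sets $\hat C_n$ and $\tilde C_n$ are valid for every $n$.
\item If $\PP$ is regular, then
\[
\sup_{b\in\Sp}\Big|\p(b\in\hat C_n)-\Phi\big(z-\sqrt{nJ(b)}\big)\Big|\le K\epsilon_n .
\]
\item If $\PP$ is regular, then
\[
\e\,\ell(\tilde C_n)\le\inf_C\e\,\ell(C)+K\epsilon_n,
\]
where the infimum is over all valid confidence sets with values in $\CC$.
\end{enumerate}
The constant $K$ depends only on $\PP$ and $\alpha$. In particular, it does not depend on $\CC$ or $\ell$.
\end{thm}

By Theorem~\ref{t:bound} and part (b), $\hat C_n$ is asymptotically uniformly most accurate among honest confidence sets. The infimum in (c) is taken separately at each $\PP$, so it is the risk of an oracle who knows $\PP$ but must still guarantee coverage. Our procedures use none of the constants in \ref{c1}--\ref{c4}.

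We now give three consequences. Here $\vol$ denotes $(d-1)$-dimensional volume and $|I|$ is the length of an interval $I$.

\begin{cor}\label{c:vol}
Assume \ref{c1}--\ref{c5}. Then
\[
n^{(d-1)/3}\,\e\vol(\hat C_n)\ \to\ \vol\{s\in\HH:\|s\|\le1\}\cdot\e\big[(z+Z)_+^{2(d-1)/3}\big].
\]
For every honest $(C_n)$, $\liminf_n n^{(d-1)/3}\e\vol(C_n)$ is at least this limit.
\end{cor}

\begin{cor}\label{c:oracle}
For suitable $\CC$ and $\ell$, steps (i)--(vi) give the following procedures.
\begin{enumerate}[label=(\alph*)]
\item For each Borel set $A\subset\Sp$, a valid test of $\beta_0\in A$. At every regular $\PP$, its power is within $K\epsilon_n$ of the largest power of any valid test, uniformly in $A$.
\item For each $v\in\Sp$, a valid interval $\tilde I_n$ for $v^\top\beta_0$. At every regular $\PP$,
\[
\e|\tilde I_n|=\inf\{\e|I|:I\text{ is a valid interval for }v^\top\beta_0\}+o(n^{-1/3}).
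\]
\end{enumerate}
\end{cor}

The infimum in (b) has exact order $n^{-1/3}$, and at high confidence levels its constant is given by the dual norm $\|v\|_*=\max\{v^\top s:s\in\HH,\ \|s\|\le1\}$. To state this, let $\hat I_n$ be the smallest closed interval containing $\{v^\top b:b\in\hat C_n\}$.

\begin{cor}\label{c:len}
Assume \ref{c1}--\ref{c5} and $v\ne\pm\beta_0$, and put $L_\alpha=2\|v\|_*\,\e[(z+Z)_+^{2/3}]$. Every honest sequence of intervals for $v^\top\beta_0$ satisfies
\[
\liminf_{n\to\infty}n^{1/3}\e|I_n|\ge L_\alpha .
\]
For $I_n=\tilde I_n$ and for $I_n=\hat I_n$, the quantity $\limsup_nn^{1/3}\e|I_n|/L_\alpha$ is finite and tends to $1$ as $\alpha\to0$.
\end{cor}

The limit theory of \citet{kipo} needs only a continuous gradient of $\kappa$. Our last result shows that the H\"older condition cannot be relaxed that far. Let $X$ be uniform on $[-1,1]^2$. Let $\mathcal E$ be the set of pairs $(\theta,g)\in\R\times C^1([-1,1]^2)$ such that
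\[
|\theta|<\tfrac12,\qquad \max|g|<\tfrac12,\qquad \min\partial g/\partial x_1>\tfrac18,\qquad g(\theta x_2,x_2)\equiv0 .
\]
Each pair defines a distribution in the model, with $\beta_0=b(\theta):=(1,-\theta)^\top/\sqrt{1+\theta^2}$. The set $\mathcal E$ is a nonempty, relatively open subset of a closed subset of a Banach space, so it is a Baire space.

\begin{thm}\label{t:sharp}
Let $(C_n)$ be honest for this design. The distributions in $\mathcal E$ at which
\begin{equation}\label{eq:attain}
\limsup_{n\to\infty}\ \sup_b\Big\{\p(b\in C_n)-\Phi\big(z-\sqrt{nJ(b)}\big)\Big\}\le0
\end{equation}
form a meager subset of $\mathcal E$. In particular, \eqref{eq:attain} fails at some member of $\mathcal E$.
\end{thm}

\begin{remark}
Validity holds for any pilot estimators and any tuning sequences. The sequences above were chosen to keep the proofs short, and we make no claim about their performance in moderate samples. Given the pilot, $\pi(b)$ is the $p$-value of a weighted sign test. The program in step (v), by contrast, has size exponential in $|\KK|$. Thus part (c) shows what is statistically possible, while $\hat I_n$ is the simpler interval to compute.
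\end{remark}

\section{Comparison with existing procedures}\label{s4}
We first ask what the finite sample guarantee costs. Take $d=2$ in the setting of Lemma~\ref{l:prim}, with $p$ continuous. Parametrize the line $\HH$ by signed distance $\xi$ from the origin, and put
\[
A_k=\int a(\xi)^k|\xi|^{k+1}p(\xi)\,d\xi,\qquad k=0,1,2,
\]
where $a=2\nabla\kappa^\top\beta_0$. By \citet{kipo}, $n^{1/3}$ times the angular error of the maximum score estimator converges in law to the maximizer of $A_0^{1/2}\mathbb B(s)-A_1s^2/2$, where $\mathbb B$ is a two-sided Brownian motion. This maximizer is $(4A_0/A_1^2)^{1/3}$ times a variable with Chernoff's distribution, whose $0.975$-quantile is about $0.998$ \citep{gw01}. Any consistent bootstrap therefore gives an equal-tailed 95\% arc of length about $1.996\,(4A_0/A_1^2)^{1/3}n^{-1/3}$.

In Corollary~\ref{c:vol} we have $\|s\|^3=A_2|s|^3/3$, and numerical integration gives $\e[(z+Z)_+^{2/3}]\approx1.335$ for $\alpha=0.05$. The expected total length of $\hat C_n$, divided by the length of the bootstrap arc, thus tends to approximately
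\[
1.22\,\Big(\frac{A_1^2}{A_0A_2}\Big)^{1/3}.
\]
The fraction is at most one, by the Cauchy--Schwarz inequality. So guaranteed coverage over the whole model costs at most about 22\% in length, although $\hat C_n$ need not be connected. When $a(\xi)|\xi|$ varies enough along $\HH$, the set $\hat C_n$ is smaller than the bootstrap arc. In the two-dimensional designs simulated by \citet{pss18}, $a\propto1+\xi^2$ and $p$ is constant on $|\xi|\le\sqrt2$. The fraction is then $968/1275$ and the ratio is about $1.11$.

Sets that shrink faster lose all uniform coverage. Suppose that $\sup_{b\in C_n}|b-\beta_0|=o_{\p}(n^{-1/3})$ at one regular $\PP$, as happens for Wald sets based on the smoothed maximum score estimator. Then $\inf_{b,\varsigma}\p_{b,\varsigma}(b\in C_n)\to0$. Otherwise $(C_n)$ would be honest at some positive level along a subsequence. The proof of Theorem~\ref{t:bound} applies along subsequences, so $C_n$ would contain a point at distance $n^{-1/3}$ from $\beta_0$ with probability bounded away from zero.

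\section{A comparison theorem}\label{s5}
In this section the covariates and the pilot estimates are treated as constants. We show that responses outside a thin slab are of no use even to the oracle. This is why the bootstrap needs to be accurate only inside the slab.

We use the following bound on total variation distance:
\begin{equation}\label{eq:tv}
d_{TV}(Q_\mu,Q_\nu)\le|\mu-\nu|\qquad\text{if }\max_i|\nu_i|\le\tfrac12 .
\end{equation}
To see this, bound the Kullback--Leibler divergence in coordinate $i$ by the $\chi^2$-divergence $(\mu_i-\nu_i)^2/(1-\nu_i^2)$, sum over $i$, and apply Pinsker's inequality.

\begin{thm}\label{t:comp}
Fix $x_1,\dots,x_n$, $\tilde\beta\in\Sp$ and $r>0$, and let $B=\{b\in\Sp:|b-\tilde\beta|\le r\}$. Partition $\{i:|\tilde\beta^\top x_i|\le r|x_i|\}$ into two sets $\KK$ and $\KK_0$. Let $\hat\mu\in[-\frac12,\frac12]^\KK$, and let $\hat\Psi$ minimize the expected loss under $Q_{\hat\mu}$ among local rules. Suppose that $\mu\in[-1,1]^n$ is compatible with some $\beta_0\in B$. Then, for every valid $\CC$-valued confidence set $C$,
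\[
\e_\mu\ell(\hat\Psi)\le\e_\mu\ell(C)+2\Big\{\sum_{i\in\KK}(\mu_i-\hat\mu_i)^2\Big\}^{1/2}+\Big\{\sum_{i\in\KK_0}\mu_i^2\Big\}^{1/2},
\]
where $\e_\mu$ denotes expectation under $Q_\mu$.
\end{thm}
\begin{proof}
Define a randomized map $\Psi$ as follows. Complete $(S_i)_{i\in\KK}$ to a vector of length $n$ by drawing independent signs, with mean $0$ for $i\in\KK_0$ and mean $\mu_i$ for $i\notin\KK\cup\KK_0$. Then apply $C$ to the completed vector.

If $i\notin\KK\cup\KK_0$, then $b^\top x_i$ has the same nonzero sign for all $b\in B$. Since $\beta_0\in B$, it follows that $\mu_ib^\top x_i\ge0$ for all $b\in B$. A zero mean is compatible with every $b$. Hence, whenever the means on $\KK$ are compatible with some $b\in B$, so are the means of the completed vector. As $C$ is valid, $\Psi$ is a local rule.

Write $\eta$ and $\eta_0$ for the two square roots in the statement. When the means on $\KK$ are the $\mu_i$, the means of the completed vector differ from $\mu$ only on $\KK_0$. So \eqref{eq:tv}, applied to those coordinates, gives $\e_\mu\ell(\Psi)\le\e_\mu\ell(C)+\eta_0$. By the optimality of $\hat\Psi$ and two more applications of \eqref{eq:tv},
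\[
\e_\mu\ell(\hat\Psi)\le\e_{\hat\mu}\ell(\hat\Psi)+\eta\le\e_{\hat\mu}\ell(\Psi)+\eta\le\e_\mu\ell(\Psi)+2\eta .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s6}
\subsection{Validity}
Fix the covariates, a vector $b$ and means $\mu$ compatible with $b$, and condition on the pilot responses. If $w_b(X_i)>0$, then $\sgn(\tilde\beta^\top X_i)=-\sgn(b^\top X_i)\neq0$, so $V_i$ is a sign with nonpositive mean. We can couple these $V_i$ with independent fair signs that dominate them, and then $T(b)\le T^\circ(b)$. The function
\[
y\mapsto\p^\circ(T^\circ(b)>y)+\zeta\,\p^\circ(T^\circ(b)=y)
\]
is nonincreasing, and its value at $y=T^\circ(b)$ is uniformly distributed. Hence $b\notin\hat C_n$ with conditional probability at most $\alpha$.

The set $B$ is fixed by the conditioning. If $b\in B$, then $b\notin\tilde C_n$ implies $b\notin\hat\Psi$. This has conditional probability at most $\alpha$, because $\hat\Psi$ is a local rule chosen without using $(S_i)_{i\in\KK}$. If $b\notin B$, then $b\notin\tilde C_n$ implies $\hat C_n\subset B$, and so $b\notin\hat C_n$. This proves (a).

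\subsection{Localization}
From now on $\PP$ is regular. It suffices to prove (b) and (c) for large $n$. Put
\[
e_n=n^{-1/3}\sqrt{\frac{\log n}{\lambda}},\qquad \XX_n=\{x\in\XX:|\tilde\beta^\top x|\le Rr\}.
\]
The following lemma is proved in Appendix~\ref{appA}.

\begin{lemma}\label{l:pilot}
There is an event $\GG$, determined by the pilot sample and holding w.h.p., on which
\[
|\tilde\beta-\beta_0|\lesssim e_n,\qquad \sup_{\XX_n}\hat a\lesssim1,\qquad \sup_{\XX_n}|\hat g-g|\lesssim e_n .
\]
\end{lemma}

On $\GG$ we therefore have $\beta_0\in B$ and $\XX_n\subset\{|t|\le2Rr\}$. It follows that $F(\XX_n)\lesssim r$, and that $|g|+|\hat g|\lesssim r$ on $\XX_n$.

We also need the relative deviation inequality of Vapnik and Chervonenkis; see \citet[Section~5.1]{bbl05}. Let $\mathcal D$ be a VC class of sets, and let $\PP_k$ be the empirical measure of $k\le n$ i.i.d.\ observations. Then w.h.p.
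\begin{equation}\label{eq:vc}
|\PP_k(E)-\PP(E)|\lesssim\sqrt{\frac{\PP(E)\log n}{k}}+\frac{\log n}{k}\qquad\text{for all }E\in\mathcal D,
\end{equation}
with a constant that depends only on $d$ and the VC dimension. Our classes consist of Boolean combinations of a bounded number of half-spaces, balls and the set $\{Y=1\}$. Their VC dimensions are bounded in terms of $d$.

Finally, put $\sigma^2(b)=\sum_{i>3m}w_b(X_i)^2$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\pi(b)\le\exp\{-T(b)^2/(2\sigma^2(b))\}\qquad\text{if }T(b)>0 .
\end{equation}

\begin{lemma}\label{l:far}
With high probability, $\hat C_n\subset B$.
\end{lemma}
\begin{proof}
Condition on a pilot sample in $\GG$. Let $b\notin B$ and $\tau=|b-\beta_0|$, so that $\tau\ge r/2$ and $F(W(b,\tilde\beta))\lesssim\tau$. Outside $W(\tilde\beta,\beta_0)$ and a null set, the functions $g\sgn(\tilde\beta^\top x)\ind{W(b,\tilde\beta)}$ and $|g|\ind{W(b,\beta_0)}$ agree. By \eqref{eq:orders} and $e_n=o(r)$, each summand of $T(b)$ thus has mean at least
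\[
D(b)-2D(\tilde\beta)\gtrsim\tau^2 .
\]
Apply \eqref{eq:vc} to the numbers of positive and negative summands. Since $n\tau^3\ge(\log n)^3/8$, we find that w.h.p.\ $T(b)\gtrsim n\tau^2$ and $\sigma^2(b)\lesssim n\tau$, simultaneously for all $b\notin B$. So $T(b)^2/\sigma^2(b)\gtrsim(\log n)^3$, and \eqref{eq:hoef} gives $\pi(b)\le\alpha$ for all these $b$.
\end{proof}

\subsection{Proof of part (b)}
Fix $b$. The event $\GG^c$ contributes $O(n^{-d})$ to the error. If $\GG$ occurs and $b\notin B$, then $nJ(b)\gtrsim(\log n)^3$, so $\Phi(z-\sqrt{nJ(b)})\lesssim n^{-d}$. By Lemma~\ref{l:far}, this case also contributes $O(n^{-d})$. We may therefore condition on a pilot sample in $\GG$ for which $b\in B$. We write $\e'$ for this conditional expectation.

Put $q_b=-\sgn(b^\top x)\,g$ and $\hat q_b=-\sgn(b^\top x)\,\hat g$. Then $w_b=(\hat q_b)_+$, and $(q_b)_+=|g|\ind{W(b,\beta_0)}$ almost everywhere. Both vanish almost everywhere outside $\XX_n$, because $b$, $\beta_0$ and $\tilde\beta$ all lie in $B$. Where $w_b(X_i)>0$, the mean of $V_i$ given $X_i$ is $q_b(X_i)$. By Lemma~\ref{l:pilot},
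\begin{equation}\label{eq:wq}
|w_b-(q_b)_+|\lesssim e_n\ind{\XX_n},\qquad |w_b-q_b|\ind{w_b>0}\lesssim e_n\ind{\XX_n}.
\end{equation}
Hence $F(w_b^2)$ and $F(w_bq_b)$ both equal $J(b)+O(r^2e_n)$. Also $mJ(b)\lesssim mr^3$. Consequently, uniformly over $\GG$ and $b\in B$,
\begin{equation}\label{eq:means}
|\e'T(b)-nJ(b)|+|\e'\sigma^2(b)-nJ(b)|\lesssim nr^2e_n+mr^3\lesssim\lambda^{-1/2}(\log n)^3 .
\end{equation}
Write $\sigma=\sigma(b)$. The conditional variance of $\sigma^2$ is $O(nr^5)$, so
\begin{equation}\label{eq:sig}
\e'\big|\sigma-\sqrt{nJ(b)}\big|\le\big\{\e'|\sigma^2-nJ(b)|\big\}^{1/2}\lesssim\epsilon_n .
\end{equation}
Let $N$ be the number of $i>3m$ with $X_i\in\XX_n$. Then
\begin{equation}\label{eq:N}
\e'\big[e_n\sqrt N\big]\lesssim e_n\sqrt{nr}=\lambda^{-1/2}\log n\lesssim\epsilon_n .
\end{equation}

Now condition on all the covariates as well. We claim that the conditional probability of $\{\pi(b)>\alpha\}$ equals
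\begin{equation}\label{eq:claim}
\Phi(z-\sigma)+O\big(\sqrt r+e_n\sqrt N\big).
\end{equation}
Together with \eqref{eq:sig} and \eqref{eq:N}, this proves (b).

First suppose that $\sigma\ge\sqrt r$. Let $M=\sum_{i>3m}w_b(X_i)q_b(X_i)$ be the conditional mean of $T(b)$. By \eqref{eq:wq} and the Cauchy--Schwarz inequality, $|M/\sigma-\sigma|\lesssim e_n\sqrt N$. The weights are $O(r)$, and the $V_i$ with positive weight have variance $1-O(r^2)$. By the Berry--Esseen theorem, the distribution functions of $T^\circ(b)/\sigma$ and $(T(b)-M)/\sigma$ are both uniformly within $O(\sqrt r)$ of $\Phi$. The first fact gives $\pi(b)=1-\Phi(T(b)/\sigma)+O(\sqrt r)$. The second then shows that $\pi(b)>\alpha$ with probability $\Phi(z-M/\sigma)+O(\sqrt r)$, which yields \eqref{eq:claim}.

Next suppose that $\sigma<\sqrt r$. By \eqref{eq:wq}, the vector of means of the $V_i$ with positive weight has norm at most $\sigma+O(e_n\sqrt N)$. If these means were zero, $\pi(b)$ would be exactly uniform. By \eqref{eq:tv}, the probability in question is $1-\alpha+O(\sqrt r+e_n\sqrt N)$, which again yields \eqref{eq:claim}.

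\subsection{Proof of part (c)}
Let $C$ be valid and $\CC$-valued. Since $\ell$ is monotone and bounded by one,
\[
\ell(\tilde C_n)\le\ell(\hat\Psi)\ind{\GG}+\ind{\GG^c}+\ind{\hat C_n\not\subset B}.
\]
The last two terms have expectation $O(n^{-d})$. For the first, condition on all covariates and on the pilot responses. On $\GG$ we can apply Theorem~\ref{t:comp} with $\mu_i=g(X_i)$, $\hat\mu_i=\hat g(X_i)$ and $\KK_0=\{i\le3m:|\tilde\beta^\top X_i|\le r|X_i|\}$. The term $\e_\mu\ell(C)$ depends only on the covariates, and its expectation is $\e\,\ell(C)$.

On $\GG$, every $i\in\KK\cup\KK_0$ has $X_i\in\XX_n\subset\{|t|\le2Rr\}$. Thus
\[
\e\Big[\ind{\GG}\sum_{i\in\KK}(\mu_i-\hat\mu_i)^2\Big]\lesssim nre_n^2=\frac{(\log n)^2}{\lambda},\qquad
\e\Big[\ind{\GG}\sum_{i\in\KK_0}\mu_i^2\Big]\lesssim mr^3\le\frac{(\log n)^3}{\lambda}.
\]
By Jensen's inequality, the two error terms in Theorem~\ref{t:comp} contribute $O(\epsilon_n)$. None of these bounds involves $C$, $\CC$ or $\ell$, so (c) follows. \qed

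\section{Proofs of the other results in Section \ref{s3}}\label{s7}
\subsection{Proof of Theorem \ref{t:bound}}\label{s:lb}
By passing to subsequences, it suffices to consider $b_n$ with $nJ(b_n)\to j\in[0,\infty]$ and to show that $\liminf\p(b_n\in C_n)\ge\Phi(z-\sqrt j)$. This is trivial for $j=\infty$, so let $j<\infty$. By \eqref{eq:orders}, $b_n\to\beta_0$. By \ref{c1}, $\PP(b_n^\top X=0)=0$ for large $n$.

Put $W_n=W(b_n,\beta_0)$. Let $\QQ_n$ be the law under which $X\sim F$ and $2Y-1$ has conditional mean $g_n^0=g\ind{W_n^c}$. Then $g_n^0(x)\,b_n^\top x\ge0$ almost everywhere. For $0<\gamma<1$, the function
\[
x\mapsto\frac{1}{b_n^\top x}\,\Phi^{-1}\Big(\frac{1+\gamma g_n^0(x)}{2}\Big)
\]
is almost everywhere finite and nonnegative. It is therefore a limit in $F$-probability of strictly positive $C^\infty$ functions $1/\varsigma$. Letting $\gamma\uparrow1$, we see that for each fixed $n$ the product law $\QQ_n^n$ is a total variation limit of laws $\p_{b_n,\varsigma}$. Honesty now gives
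\begin{equation}\label{eq:size}
\limsup_n\QQ_n^n(b_n\notin C_n)\le\alpha .
\end{equation}

The likelihood ratio of $\PP^n$ with respect to $\QQ_n^n$ is
\begin{equation}\label{eq:LR}
\Lambda_n=\prod_{i=1}^n(1+\xi_{n,i}),\qquad \xi_{n,i}=S_ig(X_i)\ind{W_n}(X_i).
\end{equation}
Under $\QQ_n$ the $\xi_{n,i}$ are i.i.d.\ and centered, with variance $J(b_n)$, and $|\xi_{n,i}|\lesssim|b_n-\beta_0|\to0$. Hence $\sum_i\xi_{n,i}$ converges in law to $N(0,j)$ and $\sum_i\xi_{n,i}^2\to j$ in probability. So $\log\Lambda_n$ converges in law to $N(-j/2,j)$. By Le Cam's lemmas, $\PP^n$ and $\QQ_n^n$ are mutually contiguous, and under $\PP^n$ the limit is $N(j/2,j)$. If $j>0$, the Neyman--Pearson lemma and \eqref{eq:size} give $\limsup\p(b_n\notin C_n)\le\Phi(\sqrt j-z)$. If $j=0$, then $d_{TV}(\PP^n,\QQ_n^n)\to0$ and the same bound holds. \qed

\subsection{Proof of Corollary \ref{c:vol}}
By Fubini's theorem, $\e\vol(C_n)=\int_{\Sp}\p(b\in C_n)\,db$. For $\hat C_n$, the region $|b-\beta_0|>2r$ contributes $O(n^{-d})$ by Lemmas~\ref{l:pilot} and \ref{l:far}. On the remaining cap we use Theorem~\ref{t:main}(b), with total error $O(\epsilon_nr^{d-1})=o(n^{-(d-1)/3})$. Substitute $s=n^{1/3}\Pi b$. By \ref{c5}, \eqref{eq:orders} and dominated convergence,
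\[
n^{(d-1)/3}\e\vol(\hat C_n)\to\int_\HH\Phi(z-\|s\|^{3/2})\,ds=\e\vol\{s\in\HH:\|s\|^{3/2}\le z+Z\}.
\]
This is the stated limit. The lower bound follows from Theorem~\ref{t:bound}, the same substitution and Fatou's lemma. \qed

\subsection{Proof of Corollary \ref{c:oracle}}
For (a), take $\CC=\{\Sp,\Sp\setminus A\}$ and $\ell(C)=\ind{C\cap A\ne\emptyset}$, and reject when $\tilde C_n\cap A=\emptyset$. A valid test defines a valid $\CC$-valued set, which equals $\Sp\setminus A$ when the test rejects and $\Sp$ otherwise. Now apply Theorem~\ref{t:main}.

For (b), let $\CC$ consist of the sets $\{b\in\Sp:k/n\le v^\top b\le k'/n\}$ for integers $-n\le k\le k'\le n$. Let $\omega(C)$ be the diameter of $\{v^\top b:b\in C\}$, with $\omega(\emptyset)=0$, and take $\ell(C)=1\wedge\{\omega(C)/(2r)\}$. Let $\tilde I_n$ be the smallest closed interval containing $\{v^\top b:b\in\tilde C_n\}$. It is valid, and
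\[
|\tilde I_n|\le2r\,\ell(\tilde C_n)+2\cdot\ind{\hat C_n\not\subset B}.
\]
Given a valid interval $I$, intersect it with $[-1,1]$ and round the endpoints outward to the grid. If the intersection is empty, use a single grid point. This defines a valid $\CC$-valued set $C$ with $2r\,\ell(C)\le|I|+2/n$. By Theorem~\ref{t:main}(c) and Lemma~\ref{l:far},
\[
\e|\tilde I_n|\le\e|I|+2/n+O(r\epsilon_n+n^{-d}),
\]
uniformly in $I$. The remainder is $o(n^{-1/3})$. \qed

\subsection{Proof of Corollary \ref{c:len}}
Choose $s_0\in\HH$ with $\|s_0\|=1$ and $v^\top s_0=\|v\|_*>0$. For small $|\tau|$, put $b_\tau=\tau s_0+(1-\tau^2|s_0|^2)^{1/2}\beta_0$. The map $\tau\mapsto v^\top b_\tau$ is smooth, with derivative $\|v\|_*$ at zero. In $\e|I_n|=\int\p(y\in I_n)\,dy$, keep only the values $y=v^\top b_\tau$ with $\tau$ near zero, and write $\tau=un^{-1/3}$. Theorem~\ref{t:bound}, \ref{c5} and Fatou's lemma give
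\[
\liminf_nn^{1/3}\e|I_n|\ge\|v\|_*\int_\R\Phi(z-|u|^{3/2})\,du=L_\alpha .
\]

Since $\hat I_n$ is valid, Corollary~\ref{c:oracle}(b) shows that it suffices to prove the upper bound for $\hat I_n$. Fix $\gamma\in(0,1)$ and put
\[
u_0=\frac{1+\gamma}{(1-\gamma)^2}\,2\log\frac1\alpha .
\]
The constants $K$ below may depend on $\PP$ and $\gamma$, but not on $\alpha$. Condition on a pilot sample in $\GG$. For $u\ge u_0$, consider the shell $B_u=\{b\in B:u\le nJ(b)<2u\}$.

By \eqref{eq:orders} and $e_n=o(n^{-1/3})$, for large $n$ all $b\in B_u$ satisfy $|b-\tilde\beta|\le\tau_u:=K(u/n)^{1/3}$. The summands of $T(b)$ and of $\sigma^2(b)$ are fixed functions multiplied by the indicator of a wedge. For $b\in B_u$ they thus form VC-subgraph classes of bounded index, with envelope $K\tau_u\ind{|\tilde\beta^\top x|\le R\tau_u}$. For such a class, the second moment of the supremum of the centered sum is at most a constant times $n$ times the second moment of the envelope \citep[Theorems~2.6.7 and 2.14.1]{vw96}. Hence
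\[
\e'\sup_{b\in B_u}|T(b)-\e'T(b)|^2+\e'\sup_{b\in B_u}|\sigma^2(b)-\e'\sigma^2(b)|^2\le Ku .
\]
Combine this with \eqref{eq:means} and Markov's inequality. For large $n$, outside an event of conditional probability $K/u$, all $b\in B_u$ satisfy
\[
T(b)\ge(1-\gamma)nJ(b),\qquad\sigma^2(b)\le(1+\gamma)nJ(b).
\]
By \eqref{eq:hoef} and the choice of $u_0$, none of them then belongs to $\hat C_n$.

Let $\Upsilon=\sup\{nJ(b):b\in\hat C_n\cap B\}$, with $\sup\emptyset=0$. Summing over the shells $B_{2^ku}$, $k\ge0$, shows that $\Upsilon>u$ has conditional probability at most $K/u$ for every $u\ge u_0$. Therefore $\e'\Upsilon^{1/3}\le u_0^{1/3}+Ku_0^{-2/3}$. By \ref{c5}, uniformly over $b\in B$,
\[
|v^\top(b-\beta_0)|\le(1+o(1))\|v\|_*J(b)^{1/3}+O(r^2).
\]
With Lemmas~\ref{l:pilot} and \ref{l:far}, this gives
\[
\limsup_nn^{1/3}\e|\hat I_n|\le2\|v\|_*\big(u_0^{1/3}+Ku_0^{-2/3}\big)<\infty .
\]
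As $\alpha\to0$ we have $z^2\sim2\log(1/\alpha)$ and $L_\alpha\sim2\|v\|_*z^{2/3}$. Let $\alpha\to0$ and then $\gamma\to0$. \qed

\subsection{Proof of Theorem \ref{t:sharp}}
We use a category argument; see \citet{pz96} for such arguments in the theory of resampling. Write $\Delta_n(\PP)$ for the supremum in \eqref{eq:attain}, and let $\mathcal A\subset\mathcal E$ be the set on which \eqref{eq:attain} holds. For fixed $n$ and $b$, the expression inside the supremum is continuous on $\mathcal E$. So $\Delta_n$ is lower semicontinuous.

Put $u=n^{-1/3}$. Every $(\theta,g)\in\mathcal E$ has $|g(x)|\ge|x_1-\theta x_2|/8$. Hence $nJ(b(\theta\pm u))\ge c_0$ for $n\ge8$, with an absolute constant $c_0>0$. Fix $\epsilon$ with $0<\epsilon<1-\alpha-\Phi(z-\sqrt{c_0})$. The sets
\[
\mathcal E_N=\{\PP\in\mathcal E:\Delta_n(\PP)\le\epsilon\text{ for all }n\ge N\}
\]
are closed, and they cover $\mathcal A$. Suppose that $\mathcal A$ is not meager. Then some $\mathcal A\cap\mathcal E_N$ is dense in a nonempty open set $\mathcal O$. It follows that $\mathcal O\subset\mathcal E_N$, and we can choose $\PP=(\theta,g)\in\mathcal A\cap\mathcal O$.

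\emph{Step 1: a contiguous perturbation.} Let $\chi:\R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $M\ge2$ put
\[
g_n(x)=g\Big(x_1-2ux_2\,\chi\Big(\frac{x_1-\theta x_2}{Mu}\Big),\ x_2\Big).
\]
For large $n$ this is well defined on the square, and it vanishes on the line $x_1=(\theta+2u)x_2$. The map inside $g$ moves points by at most $2u$, and its Jacobian matrix differs from the identity by $O(1/M+u)$. Since $\nabla g$ is uniformly continuous, $\limsup_n\|g_n-g\|_{C^1}=O(1/M)$. Fix $M$ so large that $\PP_n=(\theta+2u,g_n)$ belongs to $\mathcal O$ for all large $n$.

We have $|g_n-g|\lesssim u\ind{|x_1-\theta x_2|\le2Mu}$, so $nF((g_n-g)^2)$ is bounded. The second moment of $d\PP_n^n/d\PP^n$ under $\PP^n$ is at most $\{1+\frac43F((g_n-g)^2)\}^n$, which is therefore bounded. Thus $\PP_n^n$ is contiguous to $\PP^n$.

\emph{Step 2: optimality at $\PP$ determines the test.} Let $b_n=b(\theta+u)$. Along a subsequence, $nJ(b_n)\to j\in(0,\infty)$ under $\PP$. Define $W_n$, $\QQ_n$ and $\Lambda_n$ as in Section~\ref{s:lb}. The arguments given there apply, because $X$ has a density and $\sup_{W_n}|g|\to0$. Put
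\[
\varphi_n=\ind{b_n\notin C_n},\qquad \varphi_n^\circ=\ind{\Lambda_n>k},\qquad k=\exp(z\sqrt j-j/2).
\]
Then $\QQ_n^n(\varphi_n^\circ)\to\alpha$ and $\PP^n(\varphi_n^\circ)\to\Phi(\sqrt j-z)$. By \eqref{eq:size} and the fact that $\PP\in\mathcal A$,
\[
\QQ_n^n\big(|\varphi_n^\circ-\varphi_n|\,|\Lambda_n-k|\big)=\PP^n(\varphi_n^\circ-\varphi_n)-k\,\QQ_n^n(\varphi_n^\circ-\varphi_n)\le o(1).
\]
The limit law of $\Lambda_n$ has no atom at $k$, so $\varphi_n-\varphi_n^\circ\to0$ in probability under $\QQ_n^n$. By contiguity the same holds under $\PP^n$, and hence under $\PP_n^n$.

\emph{Step 3: this test has no power at $\PP_n$.} On $W_n$ the functions $g$ and $g_n$ have opposite signs. Given the covariates, \eqref{eq:LR} is increasing in the signs $S_i\sgn g(X_i)$ with $X_i\in W_n$. These have nonpositive means under $\PP_n$ and zero means under $\QQ_n$. Therefore $\PP_n^n(\varphi_n^\circ)\le\QQ_n^n(\varphi_n^\circ)\to\alpha$. By Step 2, $\PP_n^n(b_n\in C_n)\ge1-\alpha-o(1)$. Under $\PP_n$, however, $nJ(b_n)\ge c_0$. So $\Delta_n(\PP_n)>\epsilon$ for infinitely many $n$, which contradicts $\PP_n\in\mathcal E_N$. \qed

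\appendix
\section{Proof of Lemma \ref{l:pilot}}\label{appA}
\emph{The first block.} For $b\in\Sp$ put $\tau=|b-\beta_0|$ and
\[
f_b(x,y)=(2y-1)\big(\ind{\beta_0^\top x\ge0}-\ind{b^\top x\ge0}\big).
\]
Then $\PP(f_b)\ge D(b)\gtrsim\tau^2$. The function $f_b$ is a difference of indicators of two sets that have probability $O(\tau)$ and range over a VC class. At $b=\bar\beta$ its average over the first block is nonpositive. So \eqref{eq:vc} gives $\tau^2\lesssim\sqrt{\tau\log n/m}+\log n/m$ for this $b$. Hence w.h.p.
\begin{equation}\label{eq:bar}
|\bar\beta-\beta_0|\lesssim(\log n/m)^{1/3}=o(h_2).
\end{equation}
We condition on a first block for which this holds.

\emph{The second block.} Let $x\in\XX$ with $|t(x)|\le h_1$, and let $N_x$ be the set of indices averaged in step (ii). For $i\in N_x$, \ref{c3} and \eqref{eq:bar} give
\[
\Big|\frac{g(X_i)}{\bar\beta^\top X_i}-a(x)\Big|\lesssim\rho^\delta+h_1^\delta+\frac{h_2}{h_1}\lesssim\rho^\delta .
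\]
The set $N_x$ contains every $i$ in the block with $|X_i-x|\le\rho$ and $2h_1\le|t(X_i)|\le4h_1$. By \ref{c2} and \eqref{eq:vc}, w.h.p.\ $|N_x|\gtrsim m\rho^dh_1$ for all such $x$.

Given the covariates, there are $O(n^{d+1})$ distinct sets $N_x$, by Sauer's lemma for balls. The variables averaged are bounded by $1/h_1$. By Hoeffding's inequality and a union bound, w.h.p.\ each average differs from its conditional mean by at most a constant times
\[
\Big(\frac{\log n}{m\rho^dh_1^3}\Big)^{1/2}=n^{-3/16+o(1)}=o(\rho^\delta).
\]
Taking the positive part does not increase the error, since $a\ge0$. Thus w.h.p.
\begin{equation}\label{eq:ahat}
\sup\{|\hat a(x)-a(x)|:x\in\XX,\ |t(x)|\le h_1\}\lesssim\rho^\delta .
\end{equation}
We condition also on a second block for which this holds.

\emph{The third block.} Let $E=\{x\in\XX:|\bar\beta^\top x|\le h_2\}$. By \eqref{eq:bar},
\[
\XX\cap\{|t|\le h_2/2\}\subset E\subset\{|t|\le2h_2\}.
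\]
So $F(E)\lesssim h_2$, and $\hat a$ is bounded on $E$. Write $\beta_0/(\bar\beta^\top\beta_0)=\bar\beta+u_*$, where $u_*\perp\bar\beta$. Since $1-\bar\beta^\top\beta_0=O(h_2^2)$, \ref{c3} and \eqref{eq:ahat} give
\begin{equation}\label{eq:bias}
|g(x)-\hat a(x)(\bar\beta+u_*)^\top x|\lesssim h_2\rho^\delta\qquad\text{for }x\in E .
\end{equation}

We next bound the design matrix from below. For a unit vector $s\in\HH$, put $\tau=h_2/(4R)$ and $b=\sqrt{1-\tau^2}\,\beta_0+\tau s$. On $W(b,\beta_0)\cap\XX$ we have $|t(x)|\le2\tau|s^\top x|\le h_2/2$. By \ref{c4} and \ref{c3},
\[
\tau^2\lesssim D(b)\le2\tau F\big(a\,|s^\top x|\ind E\big)+O(\tau^{2+\delta}).
\]
Hence $F(a\,|s^\top x|\ind E)\gtrsim h_2$, uniformly in $s$. Every unit vector $u\perp\bar\beta$ is within $o(1)$ of such an $s$. With \eqref{eq:ahat} and $F(E)\lesssim h_2$, this gives $F(\hat a\,|u^\top x|\ind E)\gtrsim h_2$. By the Cauchy--Schwarz inequality,
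\[
F\big(\hat a^2(u^\top x)^2\ind E\big)\gtrsim h_2\qquad\text{for all unit }u\perp\bar\beta .
\]

Let $\sum'$ denote summation over the $i$ in the third block with $X_i\in E$. Note that $mh_2\asymp\lambda n^{2/3}$. Apply Bernstein's inequality to each entry of the sums below. It shows that w.h.p.\ there are $O(mh_2)$ terms, that
\[
\Big|{\sum}'\{S_i-g(X_i)\}\hat a(X_i)X_i\Big|\lesssim\sqrt{mh_2\log n},
\]
and that $\sum'\hat a(X_i)^2X_iX_i^\top$ is within $O(\sqrt{mh_2\log n})=o(mh_2)$ of its mean. The normal equations for $\hat u$ and \eqref{eq:bias} now give
\[
|\hat u-u_*|\lesssim\sqrt{\frac{\log n}{mh_2}}+h_2\rho^\delta\lesssim e_n .
\]
The vectors $\bar\beta+\hat u$ and $\bar\beta+u_*$ have norm at least one, and normalization is $1$-Lipschitz on such vectors. Therefore $|\tilde\beta-\beta_0|\lesssim e_n$.

Finally, $|t|\le2Rr\le h_1$ on $\XX_n$. By \eqref{eq:ahat} and \ref{c3}, $\hat a$ is bounded there and
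\[
|\hat a(x)\tilde\beta^\top x-g(x)|\lesssim|\tilde\beta-\beta_0|+r\rho^\delta+r^{1+\delta}\lesssim e_n .
\]
Truncation to $[-1,1]$ does not increase this error. We take $\GG$ to be the intersection of the events used above. \qed

\section{Proof of Lemma \ref{l:prim}}\label{appB}
Condition \ref{c1} holds because $p$ and $\XX$ are bounded. By continuity, \eqref{eq:sign} holds everywhere on $\XX$. At interior points of $\XX$ lying in $\HH$, it follows that $g=0$ and that $\nabla g$ is a nonnegative multiple of $\beta_0$. These points are dense in $\HH\cap\XX$, so the same holds throughout $\HH\cap\XX$. Choose a closed ball $B_*\subset\XX$, with center $x_*$ and radius $\epsilon$, on which $\nabla g^\top\beta_0$ is bounded away from zero. Then $|g|\gtrsim|t|$ on $B_*$.

For $x\in\XX$ define
\[
\psi(x)=\frac{\epsilon x+|t(x)|\,x_*-\epsilon\,t(x)\beta_0}{\epsilon+|t(x)|}.
\]
This is a convex combination of $x$ and $x_*-\epsilon\sgn(t(x))\beta_0$, and it lies in $\HH\cap\XX$. The map $\psi$ is Lipschitz, and $|x-\psi(x)|\lesssim|t(x)|$. A Taylor expansion about $\psi(x)$ gives \ref{c3} with $a(x)=\nabla g(\psi(x))^\top\beta_0$.

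For \ref{c2}, put $\gamma=\rho/\{4(1\vee\operatorname{diam}\XX)\}$. The ball $(1-\gamma)\psi(x)+\gamma B_*$ is centered on $\HH$, has radius $\gamma\epsilon$, and lies in $\XX$. It also lies within distance $\rho$ of $x$ if $|t(x)|\le c\rho$ and $c$ is small. For $h\le c\rho$, its intersection with $\{h\le|t|\le2h\}$ has volume at least a constant times $\rho^{d-1}h$. As $p$ is bounded below, \ref{c2} follows.

For $b$ near $\beta_0$, write $b=\sqrt{1-\tau^2}\,\beta_0+\tau s$, with $s$ a unit vector in $\HH$. For $\xi\in\HH$, the point $\xi+y\beta_0$ belongs to $W(b,\beta_0)$ exactly when $y$ lies strictly between $0$ and $-\tau s^\top\xi/\sqrt{1-\tau^2}$. Integrating over $B_*$ gives, for small $\tau$,
\[
D(b)\gtrsim\tau^2\int_{\xi\in\HH,\ |\xi-x_*|\le\epsilon/2}(s^\top\xi)^2\,d\xi\gtrsim\tau^2 .
\]
For every $b\ne\beta_0$, the wedge meets $B_*$ in a set of positive volume, so $D(b)>0$. Since $D$ is continuous and $\Sp$ is compact, \ref{c4} follows.

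Finally, let $p$ be continuous on $\XX$, and substitute $y=\tau y'$ in the integral defining $J(b)$. Almost every $\xi\in\HH$ is either interior to $\XX$ or outside $\XX$. Bounded convergence therefore gives, uniformly in $s$,
\[
\tau^{-3}J(b)\to\frac13\int_{\HH\cap\XX}a(\xi)^2|s^\top\xi|^3p(\xi)\,d\xi\qquad\text{as }\tau\to0 .
\]
On $\HH\cap\XX$ we have $a=2\nabla\kappa^\top\beta_0$, so the right side is $\|s\|^3$ as defined in \eqref{eq:norm}. This defines a norm, because $a^2p$ is positive on a nonempty open subset of $\HH$. As $\Pi b=\tau s$, \ref{c5} follows. \qed

\begin{thebibliography}{99}
\bibitem[Abrevaya and Huang(2005)]{ah05} Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. \emph{Econometrica}, 73:1175--1204.
\bibitem[Armstrong and Koles\'ar(2018)]{ak18} Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86:655--683.
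\bibitem[Bickel(1982)]{bi82} Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.}, 10:647--671.
\bibitem[Boucheron et~al.(2005)]{bbl05} Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375.
\bibitem[Cai et~al.(2013)]{clx13} Cai, T. T., Low, M. G., and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.}, 41:722--750.
\bibitem[Cattaneo et~al.(2020)]{cjn20} Cattaneo, M. D., Jansson, M., and Nagasawa, K. (2020). Bootstrap-based inference for cube root asymptotics. \emph{Econometrica}, 88:2203--2219.
\bibitem[Chamberlain(1986)]{ch86} Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics}, 32:189--218.
\bibitem[Delgado et~al.(2001)]{drw01} Delgado, M. A., Rodr\'iguez-Poo, J. M., and Wolf, M. (2001). Subsampling inference in cube root asymptotics with an application to Manski's maximum score estimator. \emph{Econom. Lett.}, 73:241--250.
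\bibitem[Dufour and Taamouti(2010)]{dt10} Dufour, J.-M. and Taamouti, A. (2010). Exact optimal inference in regression models under heteroskedasticity and non-normality of unknown form. \emph{Comput. Statist. Data Anal.}, 54:2532--2553.
\bibitem[Groeneboom and Wellner(2001)]{gw01} Groeneboom, P. and Wellner, J. A. (2001). Computing Chernoff's distribution. \emph{J. Comput. Graph. Statist.}, 10:388--400.
\bibitem[Horowitz(1992)]{ho92} Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica}, 60:505--531.
\bibitem[Kim and Pollard(1990)]{kipo} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.}, 18:191--219.
\bibitem[Lee and Pun(2006)]{lp06} Lee, S. M. S. and Pun, M. C. (2006). On $m$ out of $n$ bootstrapping for nonstandard M-estimation with nuisance parameters. \emph{J. Amer. Statist. Assoc.}, 101:1185--1197.
\bibitem[Manski(1975)]{man75} Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. \emph{J. Econometrics}, 3:205--228.
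\bibitem[Manski(1985)]{man85} Manski, C. F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. \emph{J. Econometrics}, 27:313--333.
\bibitem[Patra et~al.(2018)]{pss18} Patra, R. K., Seijo, E., and Sen, B. (2018). A consistent bootstrap procedure for the maximum score estimator. \emph{J. Econometrics}, 205:488--507. arXiv:1105.1976.
\bibitem[Pratt(1961)]{pr61} Pratt, J. W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.}, 56:549--567.
\bibitem[Putter and van Zwet(1996)]{pz96} Putter, H. and van Zwet, W. R. (1996). Resampling: consistency of substitution estimators. \emph{Ann. Statist.}, 24:2297--2318.
\bibitem[Rosen and Ura(2025)]{ru25} Rosen, A. M. and Ura, T. (2025). Finite sample inference for the maximum score estimand. \emph{Rev. Econ. Stud.} arXiv:1903.01511.
\bibitem[Takatsu and Kuchibhotla(2025)]{tk25} Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.
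\bibitem[van der Vaart and Wellner(1996)]{vw96} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\end{thebibliography}
\end{document}
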